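\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Number of Matchings Needed for\\ Equal Treatment of Equals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

The ETE reassignment turns a school-choice matching into a lottery with equal
treatment of equals (ETE) by permuting seats within each group of equal
students. We ask how few of the permuted matchings suffice to obtain the same
assignment probabilities. Let $p$ be the smallest positive probability, $D$
the least common denominator of the probabilities, and $T$ the number of
group--school pairs with a fractional probability. For bounded $T$, the minimum
is $\Theta(1/p+\ln D/\ln\ln D)$ for every matching. As $D\to\infty$, it equals
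$(2+o(1))\ln D/\ln\ln D$ whenever $T/p=o(\ln D/(\ln\ln D)^{2})$, and in this
condition $o$ cannot be replaced by $O$. If the matching is constrained
efficient and only equals are tied in priority, the lower bounds apply to
every ex ante stable ETE lottery that no ex ante stable lottery ordinally
dominates.

\textbf{JEL classification}: C78, D47, D63

\textbf{Keywords}: School choice lottery, Equal treatment of equals, Support
size, Ex ante stability
\newpage

\section{Introduction}

A school district that resolves ties by chance chooses a lottery over
matchings. Kesten and \"{U}nver (2015) propose ex ante stability as a standard
for such lotteries. Okumura (2026) shows that it can be met in two steps: find
a constrained efficient matching, and permute the seats of each group of equal
students uniformly at random. The outcome, called the ETE reassignment
(Okumura 2025), is ex ante stable, treats equals equally, and is ordinally
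undominated among ex ante stable lotteries.

This lottery is easy to draw from, but it is too large to write down. If $k$
equals compete for $r$ seats, it already uses $\binom{k}{r}$ matchings. A
district may prefer to publish every possible outcome with its probability, so
that each can be inspected before a public draw, as in the selection of
citizens' panels (Flanigan et al.\ 2021). This note asks how short such a list
can be, if it consists of the permuted matchings and treats equals exactly
equally.

The answer depends on three numbers attached to the ETE reassignment: its
smallest positive assignment probability $p$, the least common denominator $D$
of its assignment probabilities, and the number $T$ of group--school pairs
whose probability is fractional. We have two main results. First, as
$D\to\infty$, the shortest list has
\begin{equation*}
(2+o(1))\frac{\ln D}{\ln\ln D}
\end{equation*}
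matchings whenever $T/p=o(\ln D/(\ln\ln D)^{2})$ (Theorem 1). The formula can
fail when $T/p$ is a constant multiple of $\ln D/(\ln\ln D)^{2}$ (Proposition
3). Second, for bounded $T$ and arbitrary $p$, the shortest list has
$\Theta(1/p+\ln D/\ln\ln D)$ matchings (Theorem 2). Both statements hold
instance by instance. For example, if $r$ and $k$ are coprime and
$k/3\leq r\leq 2k/3$, then sharing $r$ seats among $k$ equals takes
$(2+o(1))\ln k/\ln\ln k$ matchings, which is eventually fewer than the number
of digits of $k$.

Moreover, the short lists keep the stability and efficiency properties that
Okumura (2026) establishes. If only equals are tied in priority, no lottery
with his three properties is shorter, however it is constructed (Proposition
1). In every problem, the initial matching can be chosen so that $T$ is less
than twice the number of schools (Proposition 4).

The earlier bounds that we know of are at least linear in the number of
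students who face a lottery. This is the case for decompositions of
Birkhoff--von Neumann type (Budish et al.\ 2013) and for sampling designs with
prescribed inclusion probabilities (Wynn 1977). Finding a shortest
decomposition of an arbitrary bistochastic matrix is NP-hard (Dufoss\'{e} and
U\c{c}ar 2016). Kesten et al.\ (2017) work with lists of equally likely
matchings, and such a list needs $D$ entries here. Schlegel (2018) bounds a
different quantity, the number of student--school pairs that an ex ante stable
lottery uses.

Our lower bound is the standard determinant argument, so the contribution lies
in the constructions. The closest mathematical work is that of Alon and Vu
(1997), who build on H\aa stad (1994) to show that determinant bounds of this
kind are essentially attained by some regular hypergraphs. We need to attain
the bound for every prescribed denominator, with prescribed numbers of students
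and seats. The form of Theorem 2 recalls Kenyon's (1996) theorem on tiling a
rectangle with the fewest squares, where the arithmetic term is a full
logarithm.

\section{Model}

We use the model of Okumura (2026). There are finite sets $I$ of students and
$C$ of schools. School $c$ has a quota $q_{c}$ and a weak priority order
$\succsim_{c}$ on $I$, and $\sum_{c}q_{c}\geq|I|$. Student $i$ has a strict
preference $P_{i}$ on $C$. A \textbf{matching} $\mu$ gives each student a
school and respects the quotas. It is \textbf{stable} if there are no $i,j$
with $\mu(j)P_{i}\mu(i)$ and $i\succ_{\mu(j)}j$. A stable matching is
\textbf{constrained efficient} if no stable matching Pareto dominates it for
the students. The \textbf{rank sum} of $\mu$ is the sum over $i$ of the
position of $\mu(i)$ in $P_{i}$.

A \textbf{lottery} is a probability distribution on matchings, and its
\textbf{size} is the number of matchings in its support. It is \textbf{ex post
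stable} if all these matchings are stable. It is \textbf{ex ante stable} if
there are no $i,j,c$ such that $i\succ_{c}j$, student $j$ receives $c$ with
positive probability, and student $i$ receives a school worse than $c$ with
positive probability. One lottery \textbf{ordinally dominates} another if, for
all $i$ and $c$, it gives $i$ a weakly higher probability of receiving $c$ or a
better school, with strict inequality for some $i$ and $c$.

The students are partitioned into \textbf{groups of equals}
$I_{1},\ldots,I_{N}$ of sizes $k_{1},\ldots,k_{N}$. Members of a group have the
same preference and are tied at every school. A lottery satisfies \textbf{ETE}
if members of a group have the same distribution over schools. A matching is
\textbf{derived from} $\mu$ if it results from $\mu$ by permuting students
within groups. The \textbf{ETE reassignment} of $\mu$ applies a uniformly
random permutation of this kind.

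\begin{lemma}
(Okumura 2026, Theorem 1 and Proposition 2) If $\mu$ is constrained efficient,
its ETE reassignment is ex ante stable, satisfies ETE, and is ordinally
dominated by no ex ante stable lottery. If $\mu$ minimizes the rank sum among
stable matchings, then in addition no ex post stable lottery ordinally
dominates it.
\end{lemma}

Fix a matching $\mu$, and let $x_{nc}$ be the number of members of $I_{n}$ whom
it sends to $c$. The derived matchings are exactly the matchings with these
counts. We identify a matching with its $0$--$1$ matrix indexed by $I\times C$.
The ETE reassignment has the assignment probabilities
\begin{equation*}
X_{ic}^{\ast}=x_{nc}/k_{n}\qquad(i\in I_{n}).
\end{equation*}

An \textbf{ETE implementation} of $\mu$ is a lottery over derived matchings
that satisfies ETE. Equivalently, it expresses $X^{\ast}$ as a convex
combination of derived matchings. Let $s(\mu)$ be the least size of an ETE
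implementation. The properties in Lemma 1 depend only on assignment
probabilities, so they pass to every ETE implementation. If $\mu$ is
constrained efficient, then so is every matching drawn, since it is a
relabeling of $\mu$.\footnote{Other decompositions of $X^{\ast}$ may draw
matchings that are not constrained efficient. This happens in Example 1 of
Okumura (2026) when $i$ and $i'$ are sent to $a$ together.}

Let $p$ be the smallest positive entry of $X^{\ast}$, let $D$ be the least
positive integer such that $DX^{\ast}$ is integral, and let $T$ be the number
of pairs $(n,c)$ with $0<x_{nc}<k_{n}$. A group is \textbf{split} if it uses at
least two schools. We write $\Lambda(y)=\ln y/\ln\ln y$ for $y\geq16$ and
$\Lambda(y)=\Lambda(16)$ for $y<16$, so that $\Lambda$ is nondecreasing.

\subsubsection*{Example 1}

Thirteen equals prefer a school with five seats to a school with eight seats.
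Here $p=5/13$, $D=13$ and $T=2$. The ETE reassignment has size $1287$, and
rotating the students cyclically gives size $13$. Instead, divide the students
into sets $A_{5},A_{3},A_{2}$ with five, three and two members, and three
individuals $d,e,f$. Choose the five winners as follows.

\begin{center}
\begin{tabular}{lc}
Winners & Probability\\ \hline
$A_{5}$ & $5/13$\\
$A_{2}\cup\{d,e,f\}$ & $3/13$\\
$A_{3}\cup A_{2}$ & $2/13$\\
$A_{3}\cup\{d,e\}$ & $1/13$\\
$A_{3}\cup\{d,f\}$ & $1/13$\\
$A_{3}\cup\{e,f\}$ & $1/13$
\end{tabular}
\end{center}

Every student wins with probability $5/13$, so $s(\mu)\leq6$.

\bigskip

When all ties are between equals, the restriction to derived matchings follows
from stability and efficiency.

\begin{proposition}
Suppose that students in different groups are tied at no school, and let $\mu$
be constrained efficient. If an ex post stable lottery satisfies ETE and is
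ordinally dominated by no ex ante stable lottery, then it is an ETE
implementation of $\mu$.
\end{proposition}

\textbf{Proof.} Let $\nu$ be stable. Order each group so that students with
better schools under $\nu$ come first, and break the ties at all schools by
these orders. Then $\nu$ is stable for the resulting strict priorities. Let
$\nu^{+}$ be the outcome of student-proposing deferred acceptance for these
priorities. It is stable, and every student weakly prefers it to $\nu$ (Gale
and Shapley 1962; Balinski and S\"{o}nmez 1999). Any two of these
tie-breakings differ by a permutation within groups, so all the matchings
$\nu^{+}$ are derived from one another. Constrained efficiency gives
$\mu^{+}=\mu$. Hence every $\nu^{+}$ is derived from $\mu$.

Let $\lambda$ be a lottery as in the statement. By ETE, the probability that a
member of $I_{n}$ receives $c$ or better is the expected fraction of $I_{n}$
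that does so. Under a stable $\nu$, this fraction is at most its value under
$\mu$, and it is smaller for some $(n,c)$ if $\nu\neq\nu^{+}$. The ETE
reassignment of $\mu$ is ex ante stable and so does not dominate $\lambda$.
Therefore $\nu=\nu^{+}$ throughout the support of $\lambda$. \textbf{Q.E.D.}

\bigskip

We will use the following consequence of the integrality of network flows.

\begin{lemma}
(See Budish et al.\ 2013, Theorem 1) A real matrix with integer row and column
sums is a convex combination of its \textbf{roundings}, that is, of matrices
with the same row and column sums that are obtained by replacing each entry
with its floor or its ceiling.
\end{lemma}

For rational matrices, a rounding can be found in polynomial time. Matrices
indexed by $I\times C$ are always rounded separately on the rows of each group.

\section{General bounds}

We begin with two obstacles to a small lottery.

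\begin{proposition}
For every matching $\mu$, the number $s=s(\mu)$ satisfies $s\geq1/p$ and
$s^{s/2}\geq D$. In particular, $s\geq2\Lambda(D)$ if $\ln\ln D\geq2$.
\end{proposition}

\textbf{Proof.} Let $x_{nc}/k_{n}=p$. Each derived matching sends $x_{nc}$
members of $I_{n}$ to $c$, and each member must be sent there at least once.
Thus $s\geq1/p$.

Write $X^{\ast}=\sum_{t=1}^{s}w_{t}M_{t}$ as a convex combination of derived
matchings. By minimality, $M_{1},\ldots,M_{s}$ are affinely independent.
Consider the following equations in $y\in\mathbb{R}^{s}$, where $c$ ranges over
schools and $i,j$ over pairs in the same group:
\begin{equation}
\sum_{t}y_{t}=1,\qquad\sum_{t}y_{t}\bigl((M_{t})_{ic}-(M_{t})_{jc}\bigr)=0.
\label{system}
\end{equation}
For any solution, column $c$ of $\sum_{t}y_{t}M_{t}$ is constant on $I_{n}$ and
sums to $x_{nc}$ there. Hence this matrix is $X^{\ast}$, and $y=w$. So
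(\ref{system}) contains $s$ independent equations, including the first. Their
coefficients lie in $\{0,\pm1\}$, and by Hadamard's inequality their
determinant $\Delta$ satisfies $0<|\Delta|\leq s^{s/2}$. By Cramer's rule,
$\Delta w$ is integral. Then so is $\Delta X^{\ast}$, and $D\leq|\Delta|$.

Finally, let $\ln\ln D\geq2$. If $s\leq\ln D$, then $s\ln s\geq2\ln D$ gives
$s\geq2\Lambda(D)$. Otherwise $s>\ln D\geq2\Lambda(D)$. \textbf{Q.E.D.}

\bigskip

Next, the familiar technique of scaling gives a logarithmic upper bound. Let
$\mathcal{X}$ be the set of nonnegative $I\times C$ matrices $X$ with row sums
one and $\sum_{i\in I_{n}}X_{ic}=x_{nc}$ for all $n$ and $c$. Call an entry
\textbf{relevant} if it is positive in $X^{\ast}$. All other entries vanish
throughout $\mathcal{X}$.

\begin{lemma}
Suppose that the relevant entries of $X\in\mathcal{X}$ are at least $\theta>0$
and that $WX$ is integral for a positive integer $W$. Then $X$ is a convex
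combination of at most $(3/\theta+2)(\log_{2}W+1)$ derived matchings.
\end{lemma}

\textbf{Proof.} First, for a positive integer $a$, every integer matrix
$Y\in a\mathcal{X}$ is a sum of $a$ derived matchings. Indeed, a rounding of
$Y/a$ is a derived matching $M\leq Y$, and we can subtract it and repeat.

Let $h=\lceil3/\theta\rceil$. We show by induction on $a\geq1$ that every
rounding $Y$ of $aX$ is a nonnegative combination of at most
$(h+1)(\log_{2}a+1)$ derived matchings. For $a\leq h+1$, this follows from the
first paragraph. Otherwise, let $a'=\lfloor(a-h)/2\rfloor$, so that
$1\leq a'\leq a/2$ and $a-2a'\in\{h,h+1\}$. Let $Y'$ be a rounding of $a'X$.
The relevant entries of $Y-2Y'$ exceed $h\theta-3\geq0$. Hence $Y-2Y'$ is an
integer matrix in $(a-2a')\mathcal{X}$, and it is a sum of at most $h+1$
derived matchings. Applying the induction hypothesis to $Y'$ proves the claim.

Take $a=W$ and divide by $W$. The row sums show that the coefficients add up to
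one. \textbf{Q.E.D.}

\bigskip

In particular, every matching satisfies
\begin{equation}
s(\mu)\leq(3/p+2)(\log_{2}D+1).\label{log}
\end{equation}
For $p$ bounded away from zero, a factor of order $\ln\ln D$ separates
(\ref{log}) from Proposition 2. With many split groups, the upper bound can be
the correct one.

\begin{proposition}
For every sufficiently large prime $k$ and every integer $N$ with
$1\leq N\leq\ln k$, there are a problem with ties only within groups and a
constrained efficient matching $\mu$ such that $D=k$, $T=2N$, $p\geq1/3$, and
\begin{equation*}
s(\mu)\geq\tfrac{1}{2}\sqrt{N\ln D}.
\end{equation*}
\end{proposition}

\textbf{Proof.} Take $N$ groups of size $k$ and schools $c_{1},\ldots,c_{N},o$.
Group $n$ ranks $c_{n}$ first and $o$ second, and each school orders the groups
strictly. Choose integer quotas $r_{n}\in(k/3,2k/3)$ for the schools $c_{n}$,
and give $o$ the quota $\sum_{n}(k-r_{n})$. Let $\mu$ send $r_{n}$ members of
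$I_{n}$ to $c_{n}$ and the others to $o$. This matching is stable and Pareto
efficient, and $D$, $T$ and $p$ are as stated.

There are at least $(k/4)^{N}$ choices of $(r_{1},\ldots,r_{N})$. Let $\sigma$
be the largest value of $s(\mu)$ over these choices. In a smallest
implementation, of size $s$, the weights are determined by the first equation
of (\ref{system}) and $s-1$ others. The number $r_{n}/k$ is then determined by
the set of indices $t$ at which a fixed member of $I_{n}$ receives $c_{n}$.
Therefore
\begin{equation*}
(k/4)^{N}\leq\sum_{s=1}^{\sigma}3^{s(s-1)}2^{sN}\leq3^{\sigma(\sigma+N)}.
\end{equation*}
For large $k$, it follows that $\sigma(\sigma+N)\geq0.8N\ln k$. If
$\sigma<\frac{1}{2}\sqrt{N\ln k}$, then $N\leq\sqrt{N\ln k}$ would give
$\sigma(\sigma+N)<0.75N\ln k$, a contradiction. \textbf{Q.E.D.}

\bigskip

For $N=\lfloor\ln k\rfloor$, this matches (\ref{log}) up to a constant factor.
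For $N=\lceil36\ln k/(\ln\ln k)^{2}\rceil$, it already gives
$s(\mu)\geq3\Lambda(D)$.

\section{Large denominators}

We now show that, below this threshold, the determinant bound is asymptotically
exact for every matching.

\begin{theorem}
There is an absolute constant $A$ with the following property. For every
$\varepsilon>0$, if $D$ is sufficiently large in terms of $\varepsilon$ and
$T/p\leq\ln D$, then
\begin{equation*}
2\Lambda(D)\leq s(\mu)\leq(2+\varepsilon)\Lambda(D)+A\frac{T}{p}\ln\ln D,
\end{equation*}
and an ETE implementation within the upper bound can be computed from $\mu$ in
polynomial time. In particular, $s(\mu)=(2+o(1))\Lambda(D)$ if $D\to\infty$ and
$T/p=o(\ln D/(\ln\ln D)^{2})$.
\end{theorem}

Throughout this section, $\ell=\ln D$, the number $D$ is sufficiently large,
and all implied constants are absolute. The proof uses two lemmas. The first
shows that it is enough to represent a multiple of $X^{\ast}$ modulo one, with
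coefficients of either sign.

\begin{lemma}
Let $M_{1},\ldots,M_{J}$ be derived matchings, and let $W$ be a positive
integer with $pW\geq2J$. If $WX^{\ast}-\sum_{j}\beta_{j}M_{j}$ is integral for
some real numbers $\beta_{j}$, then
\begin{equation*}
s(\mu)\leq J+(6/p+2)(\log_{2}W+1).
\end{equation*}
\end{lemma}

\textbf{Proof.} Replace each $\beta_{j}$ by its fractional part. The matrix
$Y=WX^{\ast}-\sum_{j}\beta_{j}M_{j}$ is still integral, and its relevant
entries are at least $pW-J\geq pW/2$. Its common row sum
$W'=W-\sum_{j}\beta_{j}$ is thus an integer with $1\leq W'\leq W$, and
$Y/W'\in\mathcal{X}$. Decompose $Y/W'$ by Lemma 3 with $\theta=p/2$, and
substitute the result into
$X^{\ast}=(Y+\sum_{j}\beta_{j}M_{j})/W$. \textbf{Q.E.D.}

\bigskip

The second lemma is the arithmetic core. Consider a finite set $V$ of
\textbf{coins} with values $u_{v}\in\mathbb{Z}_{D}$. A set $S\subseteq V$ is
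\textbf{null} if its values sum to zero in $\mathbb{Z}_{D}$. We write
$\one_{S}\in\mathbb{Z}^{V}$ for its indicator vector, and $\one_{v}$ for
$\one_{\{v\}}$. A \textbf{signed sum} is a sum with coefficients $\pm1$, in
which repeated terms are counted separately. In the proof of Theorem 1, each
coin will become a matching, and each null set will describe the matchings in
which one student changes schools.

\begin{lemma}
For any $a_{1},\ldots,a_{h}\in\mathbb{Z}_{D}$, there is a set of
\begin{equation*}
(2+o(1))\ell/\ln\ell+O((h+1)\ln\ell)
\end{equation*}
coins, containing distinct coins $v_{1},\ldots,v_{h}$ of values
$a_{1},\ldots,a_{h}$, with the following property. Whenever nonnegative
integers $d_{j}$ satisfy $\sum_{j}d_{j}a_{j}=0$ in $\mathbb{Z}_{D}$, the vector
$\sum_{j}d_{j}\one_{v_{j}}$ is a signed sum of at most $\ell^{2}\sum_{j}d_{j}$
indicators of null sets.
\end{lemma}

\textbf{Proof.} We construct integer values and reduce them modulo $D$ at the
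end. Call a set \textit{zero-sum} if its integer values sum to zero. To
\textit{close} a set $S$ is to add a new coin $v$ of value
$-\sum_{v'\in S}u_{v'}$, so that $S\cup\{v\}$ is zero-sum.

\textit{Step 1: powers.} Let $B=\lfloor\sqrt{\ell}/\ln\ell\rfloor$, and let $t$
be the least integer with $B^{t}>D$. Then $t=(2+o(1))\ell/\ln\ell$. Start with
\textit{power coins} $\xi_{0},\ldots,\xi_{t-1}$, where $\xi_{j}$ has value
$B^{j}$.

Choose a prime $\rho$ between $\lceil\sqrt{t}\rceil$ and
$2\lceil\sqrt{t}\rceil$. Then $B+1\leq\rho$. Place the power coins at distinct
points of the plane $\mathbb{F}_{\rho}^{2}$. For each line $L$ with slope in
$\{0,\ldots,B\}$, close the set of power coins on $L$, and let $\widehat{L}$ be
the resulting zero-sum set.\footnote{Using the lines through a point to obtain
many disjoint expressions for one symbol is a standard device in coding theory;
see, for example, Fazeli et al.\ (2015).} This adds
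$(B+1)\rho=o(\ell/\ln\ell)$ coins.

Fix $j\leq t-2$. Of the $B+1$ chosen lines through $\xi_{j}$, at most one
contains $\xi_{j+1}$. Let $L_{1},\ldots,L_{B}$ be $B$ of them that do not. The
sets $\widehat{L}_{i}\setminus\{\xi_{j}\}$ are pairwise disjoint, and each has
total value $-B^{j}$. Their union with $\{\xi_{j+1}\}$ is therefore a zero-sum
set $S_{j}$, and
\begin{equation}
B\one_{\xi_{j}}-\one_{\xi_{j+1}}=\sum_{i=1}^{B}\one_{\widehat{L}_{i}}-\one_{S_{j}}.
\label{carry}
\end{equation}

Now let $f=\sum_{j}f_{j}\one_{\xi_{j}}$ be an integer vector with
$\sum_{j}f_{j}B^{j}=0$. The numbers
$\gamma_{j}=B^{-j-1}\sum_{i\leq j}f_{i}B^{i}$ are integers, and
\begin{equation*}
f=\sum_{j=0}^{t-2}\gamma_{j}\bigl(B\one_{\xi_{j}}-\one_{\xi_{j+1}}\bigr),
\qquad\sum_{j}|\gamma_{j}|\leq\frac{\Vert f\Vert_{1}}{B-1}.
\end{equation*}
By (\ref{carry}), $f$ is a signed sum of at most $3\Vert f\Vert_{1}$ indicators
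of zero-sum sets.

\textit{Step 2: prescribed values.} Represent $a_{1},\ldots,a_{h}$ in
$\{0,\ldots,D-1\}$, and put $a_{0}=D$. Let $g=\lceil\log_{2}B\rceil$. Writing
$a_{j}$ in base $B$, and each digit in binary, gives
$a_{j}=\sum_{i=0}^{g-1}2^{i}u(F_{i})$, where each $F_{i}$ is a set of power
coins and $u(F_{i})$ is its total value.

Close the empty set to get a current coin of value zero. Then repeat the
following for $i=g-1,\ldots,0$. If the current coin has value $y$, close its
singleton twice and close $F_{i}$ once. This gives coins of values $-y$, $-y$
and $-u(F_{i})$. Close the set of these three coins to get a new current coin,
of value $2y+u(F_{i})$. The last current coin has value $a_{j}$, and we call it
$v_{j}$. Doing this separately for $j=0,\ldots,h$ adds $(h+1)(4g+1)$ coins, so
the total number of coins is as stated.

\textit{Step 3: relations.} Define the \textit{cost} of a coin $v$ as the least
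number of terms in an expression of $\one_{v}$ as a signed sum of indicators of
zero-sum sets and of single power coins. A coin obtained by closing $S$ costs
at most one plus the total cost of $S$. In Step 2, the first current coin costs
one, and a current coin of cost $\kappa$ is followed by one of cost at most
$2\kappa+t+4$. Hence each $v_{j}$ costs at most $2^{g}(t+5)\leq2B(t+5)$.

Let $d_{1},\ldots,d_{h}$ be as in the statement, with sum $d$. Then
$\sum_{j\geq1}d_{j}a_{j}=d_{0}D$ for an integer $d_{0}$ with $0\leq d_{0}\leq d$.
Expand
\begin{equation*}
\sum_{j\geq1}d_{j}\one_{v_{j}}-d_{0}\one_{v_{0}}
\end{equation*}
into at most $4B(t+5)d$ terms of the two kinds. This vector has total value
zero, and hence so does the part $f$ formed by the single power coins. Applying
Step 1 to $f$, we express the vector as a signed sum of at most $12B(t+5)d$
indicators of zero-sum sets. Finally, add $d_{0}$ copies of $\one_{v_{0}}$. The
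set $\{v_{0}\}$ is null because $v_{0}$ has value $D$. Since
$Bt=O(\ell^{3/2})$, there are at most $\ell^{2}d$ terms in all.
\textbf{Q.E.D.}\footnote{The construction also realizes $D$, up to sign, as the
determinant of a $0$--$1$ matrix of order $(2+o(1))\Lambda(D)$; compare Shah
(2022), who obtains order $O(\ln D)$. Take $h=0$, and use as rows the sets
created by closing, the sets $S_{j}$, and $\{v_{0}\}$. By (\ref{carry}), the
quotient of $\mathbb{Z}^{V}$ by all rows but the last is $\mathbb{Z}$, with
$\one_{v}$ mapped to $u_{v}$. The last row makes the quotient
$\mathbb{Z}_{D}$.}

\bigskip

\textbf{Proof of Theorem 1.} The lower bound is Proposition 2. For the upper
bound, note that $T\geq2$, $1/\ell\leq p\leq1/2$, and $T\leq p\ell$. Choose an
integer $\tau$ with $\ell^{4}\leq2^{\tau}<2\ell^{4}$. Call a split group
\textit{large} if it has at least $2^{\tau}$ members. Let $W$ be
$\lceil\ell^{3}\rceil$ times the product of the sizes of the other split
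groups. Then
\begin{equation}
pW\geq\ell^{2},\qquad\ln W=O(T\ln\ell).\label{W}
\end{equation}

Let $E$ be the integer matrix $DWX^{\ast}$, reduced modulo $D$. We will write
$E$ as a linear combination of few derived matchings over $\mathbb{Z}_{D}$. The
matrix $E$ vanishes outside the large groups, and its rows sum to zero.

For each large group $I_{n}$, fix a school $o_{n}$ that it uses. In the rest of
the proof, a \textit{pair} $(n,c)$ consists of a large group and another school
$c\neq o_{n}$ that it uses. For a vector $z$ indexed by $I_{n}$, let $[z]_{nc}$
be the matrix that has $z$ in column $c$ and $-z$ in column $o_{n}$ on the rows
$I_{n}$, and is zero elsewhere. Then
\begin{equation*}
E=\sum_{(n,c)}[e^{nc}]_{nc},
\end{equation*}
where $e^{nc}$ is column $c$ of $E$ restricted to $I_{n}$. The entries of
$e^{nc}$ are equal, and their sum is $DWx_{nc}=0$ in $\mathbb{Z}_{D}$.

First, we concentrate each $e^{nc}$ on few students. A \textit{transfer} is a
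vector $z\in\{0,\pm1\}^{I_{n}}$ with equally many entries $+1$ and $-1$, and at
most $\min\{x_{nc},x_{no_{n}}\}$ of each. For a transfer, $[z]_{nc}$ is a
difference of two derived matchings: put the $+1$ students at $o_{n}$ and the
$-1$ students at $c$, complete the matching, and then exchange their schools.

Initially all members of $I_{n}$ are active. In a round, divide the active
students into couples. In each couple, add the entry of one student to that of
the other and set the first entry to zero. Only the receivers remain active. A
student left without a partner retires and keeps her entry. The active students
always have a common entry, and $\min\{x_{nc},x_{no_{n}}\}\geq pk_{n}$. Thus a
round subtracts multiples of at most $\lceil1/(2p)\rceil\leq1/p$ transfers.
After $\tau$ rounds, use at most $\tau$ further transfers to collect the entries
of the retired students, if there are any, on one of them.

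Let $\bar{e}^{nc}$ be the resulting vector. Call the remaining active students
and the collecting student its \textit{carriers}. There are at most
$k_{n}/2^{\tau}+1\leq2k_{n}/\ell^{4}$ carriers. The vector $\bar{e}^{nc}$
vanishes on the other students and still sums to zero. Moreover,
\begin{equation}
E-\sum_{(n,c)}[\bar{e}^{nc}]_{nc}\label{first}
\end{equation}
is a linear combination of $O((T/p)\ln\ell)$ derived matchings.

Second, we represent all the vectors $\bar{e}^{nc}$ with one set of coins.
Apply Lemma 5 to the list that contains, for each pair, the entry of its active
students and the entry of its collecting student. The list has at most $2T$
items, and different pairs receive different coins. Let $V$ be the set of
coins.

For each pair, we build an integer matrix $Z^{nc}$ indexed by $I_{n}\times V$.
The row of a carrier is $\one_{v}$, where $v$ is the coin for her entry. Since
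$\bar{e}^{nc}$ sums to zero, Lemma 5 writes the sum of these rows as
$\sum_{j}\sigma_{j}\one_{H_{j}}$, with $\sigma_{j}=\pm1$ and $H_{j}$ null, using
at most $2k_{n}/\ell^{2}$ terms. For each term, choose a member of $I_{n}$,
called a \textit{helper}, and give her the row $-\sigma_{j}\one_{H_{j}}$. All
other rows are zero. Over all pairs, the number of carriers and helpers needed
in $I_{n}$ is at most
\begin{equation}
T\left(\frac{2k_{n}}{\ell^{4}}+\frac{2k_{n}}{\ell^{2}}\right)
\leq\frac{4pk_{n}}{\ell}\leq pk_{n}.\label{room}
\end{equation}
We can therefore choose all helpers distinct, and none of them a carrier for
any pair. Let $z_{v}^{nc}$ be column $v$ of $Z^{nc}$. By construction, its
entries lie in $\{0,\pm1\}$ and sum to zero in $\mathbb{Z}$. Because the sets
$H_{j}$ are null,
\begin{equation}
\sum_{v\in V}u_{v}z_{v}^{nc}=\bar{e}^{nc}\quad\text{over }\mathbb{Z}_{D}.
\label{rows}
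\end{equation}

Let $M_{0}$ be a derived matching with the following placements for each pair
$(n,c)$: the helpers with $\sigma_{j}=+1$ are at $c$, and the carriers and the
other helpers are at $o_{n}$. It exists by (\ref{room}), because $I_{n}$ has at
least $pk_{n}$ seats at each school that it uses. For $v\in V$, define
\begin{equation*}
M_{v}=M_{0}+\sum_{(n,c)}[z_{v}^{nc}]_{nc}.
\end{equation*}
Each summand moves some students who are at $o_{n}$ to $c$, and equally many
who are at $c$ to $o_{n}$. No student is moved twice: a helper serves only one
pair, and a carrier for several pairs holds a different coin for each. Hence
$M_{v}$ is a derived matching. By (\ref{rows}),
\begin{equation*}
\sum_{(n,c)}[\bar{e}^{nc}]_{nc}=\sum_{v\in V}u_{v}(M_{v}-M_{0})
\quad\text{over }\mathbb{Z}_{D}.
\end{equation*}

Together with (\ref{first}), this gives integers $\alpha_{j}$ and derived
matchings $M'_{1},\ldots,M'_{J}$ with
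$DWX^{\ast}\equiv\sum_{j}\alpha_{j}M'_{j}\pmod{D}$ and
\begin{equation*}
J\leq(2+o(1))\frac{\ell}{\ln\ell}+O\left(\frac{T}{p}\ln\ell\right).
\end{equation*}
In particular $J=O(\ell\ln\ell)$, so $pW\geq2J$ by (\ref{W}). Apply Lemma 4 with
$\beta_{j}=\alpha_{j}/D$. By (\ref{W}), this adds $O((T/p)\ln\ell)$ matchings,
which proves the upper bound.

Finally, $D\leq\prod_{n}k_{n}\leq2^{|I|}$, so $\ell\leq|I|$. The construction
consists of polynomially many roundings, placements of students, and arithmetic
operations on numbers of polynomial length. \textbf{Q.E.D.}

\section{Small probabilities}

In this section, we drop the restriction on $p$. For bounded $T$, the two
obstacles in Proposition 2 are the only ones, and their costs add up.

\begin{theorem}
For every $\bar{T}$ there is a constant $A_{\bar{T}}$ such that every matching
$\mu$ with $T\leq\bar{T}$ satisfies
\begin{equation*}
\frac{1}{5}\left(\frac{1}{p}+\Lambda(D)\right)\leq s(\mu)\leq
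A_{\bar{T}}\left(\frac{1}{p}+\Lambda(D)\right).
\end{equation*}
\end{theorem}

\textbf{Proof.} If $\ln D<e^{2}$, then $\Lambda(D)<4$. So Proposition 2 gives
$s(\mu)\geq\max\{1/p,\Lambda(D)/4\}$ in all cases, and the lower bound follows.

For the upper bound, observe that lotteries for disjoint sets of students and
seats can be run jointly with size at most the sum of their sizes. To do so,
represent each by a partition of $[0,1)$ into intervals and draw one uniform
point.

It therefore suffices to prove the following claim: for each $m$ there is a
constant $K_{m}$ such that a single group of $k$ students, using at most $m$
schools and with smallest positive probability $p$, has an ETE implementation
of size at most $K_{m}(1/p+\Lambda(k))$. Indeed, there are at most $\bar{T}$
split groups, and each uses at most $\bar{T}$ schools. In group $I_{n}$, we can
treat blocks of $\gcd_{c}x_{nc}$ students as single students. This leaves the
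probabilities unchanged, and the new group size $k_{n}/\gcd_{c}x_{nc}$ divides
$D$.

We prove the claim by induction on $m$, writing $x_{d}$ for the group's number
of seats at school $d$. If $p\geq1/(32m)$, then $T/p\leq32m^{2}$ and $D\leq k$.
In this case the size is at most a constant, depending on $m$, times
$\Lambda(k)$. This follows from Theorem 1 when $D$ is large in terms of $m$, and
from (\ref{log}) otherwise. In particular, the claim holds for $m=1$.

Suppose that the group uses two schools, and let $r=pk$ be the smaller number
of seats. Write $k=ar+k'$ with integers $a\geq0$ and $2r\leq k'<3r$. Form $a$
disjoint blocks of $r$ students, and give the $r$ seats to each block with
probability $r/k$. With the remaining probability $k'/k$, share them equally
among the other $k'$ students. Every student receives one of these seats with
probability $r/k$. The sharing problem for the $k'$ students has smallest
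probability at least $1/3$, so the total size is at most $1/p+O(\Lambda(k))$.

It remains to consider a group that uses exactly $m\geq3$ schools and has
$p<1/(32m)$. Let $c$ be a school with the fewest of its seats, and $o$ one with
the most. Then $x_{c}=pk$, $x_{o}\geq k/m$, and $k>32m$. Divide the group as
evenly as possible into $Q=8m$ \textit{cells}. Cell $a$ has $\kappa_{a}k$
members, where $1/(16m)\leq\kappa_{a}\leq1/(4m)$. For $a\neq b$, put
\begin{equation*}
g_{a}=\frac{1}{1-2\kappa_{a}},\qquad G=\sum_{a}\kappa_{a}g_{a},\qquad
\phi_{ab}=\phi_{ba}=\frac{g_{a}+g_{b}}{1+G}.
\end{equation*}
These are the weights of Durbin's (1967) design for sampling two distinct
units. They satisfy
\begin{equation}
\sum_{b\neq a}\kappa_{b}\phi_{ab}=\frac{g_{a}(1-2\kappa_{a})+G}{1+G}=1,\qquad
\frac{1}{2}\leq\phi_{ab}\leq\frac{1}{1-1/(2m)}.\label{durbin}
\end{equation}

For each cell $b$, define a matrix $X^{b}$ of assignment probabilities as
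follows. A member of cell $b$ receives $c$ with probability
$p/\kappa_{b}\leq1/2$, and $o$ otherwise. A member of a cell $a\neq b$ receives
each $d\notin\{c,o\}$ with probability $\phi_{ab}x_{d}/k$, and $o$ otherwise.
Her probability of $o$ is at least
\begin{equation*}
1-\frac{1-1/m}{1-1/(2m)}\geq\frac{1}{2m}.
\end{equation*}
By (\ref{durbin}), the column sums of $X^{b}$ are the numbers $x_{d}$, and
$X^{\ast}=\sum_{b}\kappa_{b}X^{b}$. For column $o$, both facts follow from the
row sums. In $X^{b}$, every cell uses at most $m-1$ schools, and every positive
entry is at least $p/2$.

Add up the rows of $X^{b}$ within each cell. The resulting $Q\times m$ matrix
has integer row and column sums. By Lemma 2, it is a convex combination of its
roundings, of which there are at most $2^{Qm}$. We can thus implement $X^{b}$ by
drawing a rounding, giving each cell the seats that it prescribes, and sharing
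those seats equally within the cell.

A rounding keeps zero entries at zero, and each of its positive entries is at
least half the original entry. Hence every cell uses at most $m-1$ schools and
has smallest positive probability at least $p/4$. By induction, each cell needs
at most $4K_{m-1}(1/p+\Lambda(k))$ outcomes. Summing over the $Q$ cells, the
roundings, and the $Q$ choices of $b$ gives size at most
$4Q^{2}2^{Qm}K_{m-1}(1/p+\Lambda(k))$. \textbf{Q.E.D.}

\bigskip

Finally, a suitable choice of the initial matching bounds $T$ in terms of the
number of schools, however many groups there are.

\begin{proposition}
Every problem has a stable matching that minimizes the rank sum among stable
matchings, splits at most $|C|-1$ groups, and has $T\leq2(|C|-1)$.
\end{proposition}

\textbf{Proof.} For a matching, consider the bipartite graph that joins $n$ to
$c$ when $x_{nc}>0$. Stability depends only on this graph and is preserved when
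edges disappear. Among the stable matchings of least rank sum, take one with
the fewest edges.

Suppose that its graph has a cycle. Alternately adding and subtracting one
along the cycle preserves all group sizes and enrollments. In at least one of
the two directions, the rank sum does not increase. Repeating this change until
a count reaches zero contradicts the choice of the matching. So the graph is a
forest. If $g$ groups are split, then $2g\leq T\leq g+|C|-1$, and both bounds
follow. \textbf{Q.E.D.}

\bigskip

For this matching, $D\leq|I|^{|C|-1}$. By Lemma 1 and Theorem 2, every problem
with a fixed number of schools therefore has an ex ante stable ETE lottery that
no ex post stable lottery ordinally dominates and whose size is
$O(1/p+\Lambda(|I|))$, where $p$ is its smallest positive assignment
probability.

Our results are asymptotic. The error term in Theorem 1 vanishes slowly, so at
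realistic sizes the simpler construction behind (\ref{log}) is the relevant
one. The constant in Theorem 2 also grows quickly with $\bar{T}$, and we do not
know its best possible order.

\section*{References}

\begin{description}
\item Alon, N., Vu, V.H. 1997. Anti-Hadamard Matrices, Coin Weighing, Threshold
Gates, and Indecomposable Hypergraphs. Journal of Combinatorial Theory, Series
A 79, 133--160.

\item Balinski, M., S\"{o}nmez, T. 1999. A Tale of Two Mechanisms: Student
Placement. Journal of Economic Theory 84, 73--94.

\item Budish, E., Che, Y.-K., Kojima, F., Milgrom, P. 2013. Designing Random
Allocation Mechanisms: Theory and Applications. American Economic Review 103,
585--623.

\item Dufoss\'{e}, F., U\c{c}ar, B. 2016. Notes on Birkhoff--von Neumann
Decomposition of Doubly Stochastic Matrices. Linear Algebra and its
Applications 497, 108--115.

\item Durbin, J. 1967. Design of Multi-Stage Surveys for the Estimation of
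Sampling Errors. Applied Statistics 16, 152--164.

\item Fazeli, A., Vardy, A., Yaakobi, E. 2015. PIR with Low Storage Overhead:
Coding instead of Replication. arXiv:1505.06241.

\item Flanigan, B., Kehne, G., Procaccia, A.D. 2021. Fair Sortition Made
Transparent. Advances in Neural Information Processing Systems 34.

\item Gale, D., Shapley, L.S. 1962. College Admissions and the Stability of
Marriage. American Mathematical Monthly 69, 9--15.

\item H\aa stad, J. 1994. On the Size of Weights for Threshold Gates. SIAM
Journal on Discrete Mathematics 7, 484--492.

\item Kenyon, R. 1996. Tiling a Rectangle with the Fewest Squares. Journal of
Combinatorial Theory, Series A 76, 272--291.

\item Kesten, O., Kurino, M., Nesterov, A.S. 2017. Efficient Lottery Design.
Social Choice and Welfare 48, 31--57.

\item Kesten, O., \"{U}nver, M.U. 2015. A Theory of School-Choice Lotteries.
Theoretical Economics 10, 543--595.

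\item Okumura, Y. 2025. Equal Treatment of Equals and Efficiency in
Probabilistic Assignments. arXiv:2508.14522.

\item Okumura, Y. 2026. A Simple Method for School Choice Lotteries.
arXiv:2605.06721.

\item Schlegel, J.C. 2018. A Note on Ex-Ante Stable Lotteries. Economics
Letters 164, 90--93.

\item Shah, R. 2022. Determinants of Binary Matrices Achieve Every Integral
Value in $\Omega(2^{n}/n)$. Linear Algebra and its Applications 645, 229--236.

\item Wynn, H.P. 1977. Convex Sets of Finite Population Plans. Annals of
Statistics 5, 414--418.
\end{description}

\end{document}
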